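# Shuffled Ensembles: The Optimal Wiring of a Deep ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Littwin et al. proposed designing networks by minimizing the variance of the Neural Tangent Kernel (NTK) at a fixed parameter count, and did so within the family of collegial ensembles. We carry out this minimization over all layered ReLU networks, with arbitrary connectivity and arbitrary initialization variances. We first express the variance exactly through the collisions of two random paths. We then show that, for large depth $L$ and small $\varepsilon$, the least number of parameters giving relative variance $\varepsilon$ lies between $82.6\,L^2/\varepsilon$ and $82.7\,L^2/\varepsilon$. The upper bound is attained by shuffled block diagonal layers with groups of 12 neurons, and 12 is the unique best fan-in. Ensembles of fully connected networks need order $L^3/\varepsilon$ parameters. Finally, for every $\delta>0$, we prove that gradient descent trains an ensemble of shuffled networks with $O(L^{5+\delta})$ parameters to zero loss, following its mean kernel for all time.

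## 1 Introduction

A heavily over-parameterized network $\mathcal F(x;\theta)$ trains like a linear model. Its outputs move by kernel gradient descent with the NTK [2],

$$\mathcal K(x,x')=\langle\nabla_\theta\mathcal F(x),\nabla_\theta\mathcal F(x')\rangle .$$

In a finite network this kernel is random. For a fully connected ReLU network its fluctuations grow exponentially in the ratio of depth to width [3], so keeping them bounded costs order $L^3$ parameters [5].

Littwin et al. [1] turned this fact into a design principle. They studied collegial ensembles (CE), which are scaled sums of $m$ networks of the same architecture trained as one model. They chose the width and the multiplicity by solving one of two problems:

1. **Primal:** given a parameter budget, make $\mathrm{Var}(\mathcal K)$ as small as possible.
2. **Dual:** given a value of $\mathrm{Var}(\mathcal K)$, use as few parameters as possible.

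The resulting modules were competitive with those found by grid search. However, the search covered a single family of architectures, and the variance law was assumed and then fitted by simulation. The accompanying analysis of training was for smooth activations at fixed depth. It therefore remained unknown which architecture the principle selects when every connectivity is allowed, and how cheaply a deep ensemble reaches the kernel regime.

**Proposition 1 (Informal).** *Every layered ReLU network of depth $L$ with $\beta$ parameters satisfies, as $L\to\infty$,*

$$\frac{\mathrm{Var}\,\mathcal K(x,x)}{(\mathbb E\,\mathcal K(x,x))^2}\ \ge\ 82.6\,\frac{L^2}{\beta}.$$

*When $\beta\gg L^2$, groups of 12 neurons that are reshuffled between layers achieve the constant $82.7$.*

We make three contributions:

1. We compute the variance of the diagonal NTK exactly for ReLU networks on any acyclic graph (Theorem 1).
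2. We solve the primal and dual problems over all deep layered networks, to within about 0.1% (Theorem 2). The solution beats every ensemble of fully connected networks by a factor of order $L$.
3. We prove global convergence and kernel dynamics for ReLU ensembles with $O(L^{5+\delta})$ parameters (Theorem 3). The standard guarantees for one fully connected network [11, 12] require width of order $L^{12}$, hence $L^{25}$ parameters.

Sec. 2 defines the search space and gives the variance formula. Sec. 3 solves the design problem, and Sec. 4 treats training. All proofs are in the appendix.

## 2 Wirings

A *wiring* is a finite directed acyclic graph with one source $*$ (the input) and one sink $o$ (the output). The other vertices are hidden neurons. Each vertex $v\ne *$ carries a probability vector $p(v,\cdot)$ that is positive exactly on its predecessors. For a unit vector $x\in\mathbb R^{n_0}$ we set

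$$z_v=\sqrt{p(v,*)}\,\langle\theta_{v*},x\rangle+\sum_{u\text{ hidden}}\sqrt{p(v,u)}\,\theta_{vu}h_u,\qquad h_u=\sqrt2\max(z_u,0),\qquad \mathcal F=z_o .$$

All weights are trainable and are initialized as independent standard Gaussians. Gradients are computed by backpropagation, with derivative zero at the kink.

Uniform vectors $p(v,\cdot)$ give the usual NTK parameterization. Since ReLU is homogeneous, any other choice of positive edge multipliers reduces to this form, up to a constant factor in $\mathcal F$. We write $\beta$ for the number of scalar weights and

$$\mathcal V=\frac{\mathrm{Var}\,\mathcal K(x,x)}{(\mathbb E\,\mathcal K(x,x))^2}.$$

A wiring is *layered of depth $L$* if every path from input to output has exactly $L$ hidden neurons. The neurons then form layers $V_1,\dots,V_L$, and we put $V_{L+1}=\{o\}$.

The ensemble $\mathcal F^e=m^{-1/2}\sum_{j=1}^m\mathcal F(\cdot\,;\theta_j)$ is again a wiring. Ensembling multiplies $\beta$ by $m$ and divides $\mathcal V$ by $m$, so the natural measure of an architecture is the product $\mathcal V\beta$.

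Let $\gamma$ be the random path that starts at $o$ and moves towards the input with transition probabilities $p$. Let $|\gamma|$ be its number of edges, and let $\gamma'$ be an independent copy. The *collision set* $\mathcal C$ consists of the hidden neurons that lie on both paths. It cuts each path into $|\mathcal C|+1$ segments, whose numbers of edges we denote by $\ell_i$ and $\ell_i'$.

**Theorem 1 (Exact variance).** *For every wiring, $\mathbb E\,\mathcal K(x,x)=\mathbb E|\gamma|$ and*

$$\mathbb E\,\mathcal K(x,x)^2=\mathbb E\Big[6^{|\mathcal C|}\Big(\tfrac13|\gamma||\gamma'|+\tfrac23\sum_i\ell_i\ell_i'\Big)\Big].$$

In a layered wiring we identify $\mathcal C$ with its set of layers. Any set $S\subset\{1,\dots,L\}$ cuts $[0,L+1]$ into intervals of relative lengths $s_i$, and we put $W(S)=\frac13+\frac23\sum_i s_i^2$. Theorem 1 then reads

$$\mathcal V=\mathbb E\big[6^{|\mathcal C|}W(\mathcal C)-1\big].\tag{1}$$

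**Corollary 1.**

*(a) Every layered wiring satisfies $\frac13(\mathbb E\,6^{|\mathcal C|}-1)\le\mathcal V\le\mathbb E\,6^{|\mathcal C|}-1$.*

*(b) Every CE of fully connected networks of depth $L$, with any widths and any multiplicity, satisfies $\mathcal V\beta\ge(L-1)^3$.*

*(c) Every wiring satisfies $\mathcal V\beta\ge\bar L^2$, where $\bar L=\mathbb E|\gamma|-1$ is its mean depth.*

For a fully connected network with widths $n_l$ we have $\mathbb E\,6^{|\mathcal C|}=\prod_l(1+5/n_l)$, so (a) recovers the exponential law used in [1]. Together with Theorem 2 below, part (c) shows that trainable skip connections can save more than a constant factor only by lowering the mean depth.

## 3 Efficient Wirings

A layered wiring is *shuffled* if any two consecutive hidden layers are split into the same number of equal groups and corresponding groups are fully connected. The groups in which a layer receives its input may differ from those in which it sends its output. A CE of constant width is the case where they coincide.

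Eq. (1) explains why shuffling helps. In a CE, two paths that enter the same member stay in it, and they collide repeatedly unless the member is wide. With shuffled groups of size $k$, two paths that have just collided collide again with probability $1/k$, and otherwise drift apart. Each collision costs a factor of 6, so $k$ must exceed 6, while each neuron costs $k$ parameters.

To state the resulting optimum, define for real $k>6$

$$G(k,c)=(k-1)\Big(\frac{6c(k-1)}{k-6}-1\Big),\qquad G_*(c)=\min_{k>6}G(k,c),\qquad c(s)=1-\tfrac43s(1-s),$$

$$\Lambda_k=\Big(\int_0^1\sqrt{G(k,c(s))}\,ds\Big)^2,\qquad \Lambda_*=\Big(\int_0^1\sqrt{G_*(c(s))}\,ds\Big)^2 .$$

Set $\Lambda_k=\infty$ for $k\le6$. The input dimension $n_0$ is fixed throughout.

**Theorem 2 (Optimal wiring).**

*(a) Every layered wiring of depth $L$ satisfies $\mathcal V\beta\ge\Lambda_*L^2-O(L^{3/2})$, with an absolute implied constant.*

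*(b) Fix an integer $k\ge7$, and let $L\to\infty$ and $\varepsilon\to0$. There are shuffled wirings of depth $L$, with groups of size $k$ in all but $o(L)$ layers, such that $\mathcal V\le\varepsilon$ and $\beta\le(\Lambda_k+o(1))L^2/\varepsilon$.*

*(c) Fix an integer $k\ge1$. Consider layered wirings with $L\to\infty$ in which, outside $o(L)$ layers, every neuron has exactly $k$ predecessors. Then $\liminf\mathcal V\beta/L^2\ge\Lambda_k$.*

*(d) We have $\Lambda_{12}<\Lambda_k$ for every integer $k\neq12$, and $\Lambda_{12}<1.0022\,\Lambda_*$.*

Evaluating the integrals gives $\Lambda_*\approx82.61$, $\Lambda_{12}\approx82.69$, and the following values.

| $k$ | $\le6$ | 7 | 8 | 10 | 11 | **12** | 13 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Lambda_k$ | $\infty$ | 161.3 | 106.9 | 85.1 | 82.9 | **82.7** | 83.6 | 89.5 | 140.7 | 254.8 |

**Primal formulation.** For a budget $\beta\gg L^2$, the least possible $\mathcal V$ lies between $(\Lambda_*-o(1))L^2/\beta$ and $(\Lambda_{12}+o(1))L^2/\beta$. The design attaining the upper bound has groups of 12. Its width at relative depth $s$ is proportional to $\sqrt{11c(s)-1}$, so it is slightly narrower in the middle.

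**Dual formulation.** The same design reaches variance $\varepsilon$ with about $82.7\,L^2/\varepsilon$ parameters. By Corollary 1(b), a CE of fully connected networks needs at least $(L-1)^3/\varepsilon$.

The quantity $\mathcal V$ concerns diagonal entries. Combining shuffling with ensembling controls the whole kernel at the same order of cost.

**Corollary 2.** *For all large $L$ and small $\varepsilon$, there is a CE of shuffled networks with groups of 12 such that $\beta\le330L^2/\varepsilon$ and $\mathrm{Var}\,\mathcal K^e(x,x')\le\varepsilon(L+1)^2$ for all unit vectors $x,x'$.*

## 4 Training Shuffled Ensembles

We now pass from initialization to gradient descent. Fix an integer $r\ge1$ and $\delta\in(0,1)$, and put

$$k=\lceil L^{(1+\delta)/r}\rceil,\qquad n=k^r,\qquad m=\lceil nL^{2+\delta}\rceil,\qquad \kappa=\tfrac1{20}\min(\delta,1/r).$$

Each of the $m$ members has $L$ layers of $n$ neurons, indexed by $\{1,\dots,k\}^r$. Neuron $(i_1,\dots,i_r)$ reads the $k$ neurons $(i_2,\dots,i_r,\cdot)$ of the previous layer. The first layer reads the input, the output reads the whole last layer, and every $p(v,\cdot)$ is uniform. The ensemble has

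$$\beta=O(mnkL)=O\big(L^{5+1/r+4\delta}\big)$$

parameters. Let $\bar{\mathcal K}=\mathbb E\,\mathcal K$ be the neural mean kernel of [1].

Fix pairwise non-parallel unit inputs $x_1,\dots,x_N\in\mathbb R^{n_0}$, where $n_0\ge2$, together with labels $y_i$ and a unit test input $x_0$. We run gradient descent with step $\mu/(L+1)$ on all weights $\Theta$, for the loss $\frac12\sum_{i=1}^N(\mathcal F^e(x_i;\Theta)-y_i)^2$. Let $\rho_t\in\mathbb R^N$ be the residual after $t$ steps. We compare with kernel gradient descent,

$$f_{t+1}(x)=f_t(x)-\frac\mu{L+1}\sum_{j=1}^N\bar{\mathcal K}(x,x_j)\big(f_t(x_j)-y_j\big),\qquad f_0=\mathcal F^e(\cdot\,;\Theta_0).\tag{2}$$

**Theorem 3 (Training dynamics).** *With probability tending to one as $L\to\infty$, the following hold for all $\mu\in(0,1/N]$, all $t\ge0$ and all $0\le i,j\le N$:*

$$\|\rho_t\|\le(1-\mu/50)^t\|\rho_0\|,$$

$$|\mathcal F^e(x_i;\Theta_t)-f_t(x_i)|\le L^{-\kappa},\qquad |\mathcal K^e(x_i,x_j;\Theta_t)-\bar{\mathcal K}(x_i,x_j)|\le L^{1-\kappa}.$$

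No spectral assumption is needed: we prove that the least eigenvalue of $\bar{\mathcal K}$ on the training set is at least $(L+1)/25$. For $r=1$ the members are fully connected, so the ensembles of [1] train with $O(L^{6+4\delta})$ parameters. Shuffling brings the exponent arbitrarily close to 5.

## 5 Related Work

Hanin and Nica [3] determined the second moment of the diagonal NTK of fully connected ReLU networks up to constant factors. Replacing the gates by independent coins and expanding over four paths are their methods [3, 4], and Theorem 1 makes the count exact on any graph. Second moments were also studied in [5] for residual and densely connected networks, and in [6] for other initialization scales. Counting collisions of two paths is the standard second moment method for directed polymers [18].

The closest design results are [1] and the work of Golubeva et al. [7], who related the best sparsity of a two-layer network at a fixed parameter count to the distance of its kernel from the infinite width limit. Both optimize within one family of architectures. Grouped layers, channel shuffles and expander connectivity are established practical designs [8, 9, 10]. Our lower bound uses the entropy chain rule along a path, a device familiar from entropy proofs of path-counting inequalities.

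For training, the $L^{12}$ width bounds are due to Allen-Zhu et al. [11] and Zou and Gu [12], in a slightly different parameterization. Noy et al. [13] obtain width linear in depth for a surrogate network with frozen activation patterns. Zhu et al. [14] treat acyclic graphs with smooth activations, large in-degree and fixed depth. The final induction in our training proof follows Du et al. [15]. Bounding a least eigenvalue through Hadamard powers is also standard; see [16].

## 6 Conclusion

Over all deep layered networks, the variance criterion is optimized to within about 0.1% by a simple architecture: groups of 12 neurons, reshuffled at every layer. Ensembles of shuffled networks also provably reach the kernel regime at a small polynomial cost in depth.

Several questions remain. We have not closed the gap between $\Lambda_*$ and $\Lambda_{12}$. Theorem 3 uses groups whose size is a small power of $L$; we have not proved it for groups of 12, and we do not claim that the exponent 5 is optimal. Our wirings exclude biases, shared weights and fixed identity connections. In particular, although group widths of 10 and 12 did well in the convolutional experiments of [1], our theorems do not cover those blocks and make no claim about test error.

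# Appendix

## A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The vector $\theta_{v*}$ enters only through the standard Gaussian $\langle\theta_{v*},x\rangle$, and $\|x\|=1$. We may therefore treat every edge as carrying one scalar weight.

*Step 1: independent gates.* For a pattern $A$ of zeros and ones on the hidden neurons, define $z^A,\mathcal F^A,\mathcal K^A$ by using $h_u=\sqrt2A_uz_u$. These are polynomials in $\theta$.

Give each hidden neuron an independent uniform sign $\xi_u$. Call $A$ *consistent* if $A_u=1$ holds exactly when either $z_u^A>0$, or $z_u^A=0$ and $\xi_u=1$. Proceeding in topological order shows that exactly one pattern is consistent. Almost surely, $z_u^A$ vanishes only if it is the zero polynomial, and then the value of $A_u$ has no effect. Hence $\mathcal K=\mathcal K^A$ almost surely for the consistent pattern.

Choose signs $\sigma_u$ on the hidden neurons and set $\sigma_*=\sigma_o=1$. The map

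$$\theta_{vu}\mapsto\sigma_v\sigma_u\theta_{vu},\qquad \xi_u\mapsto\sigma_u\xi_u$$

preserves the measure and $\mathcal K^A$, and it multiplies $z_u^A$ by $\sigma_u$. For each $A$, exactly one choice of $\sigma$ makes $A$ consistent. Averaging over $\sigma$ shows that $\mathcal K$ has the law of $\mathcal K^A$ with $A$ uniform and independent of $\theta$.

*Step 2: counting paths.* We have

$$\mathcal F^A=\sum_\gamma\sqrt{\mathbb P(\gamma)}\prod_{e\in\gamma}\theta_e\prod_{u\in\gamma\text{ hidden}}\sqrt2A_u .$$

In $\mathbb E(\partial_e\mathcal F^A)^2$ only pairs of equal paths survive, which gives $\mathbb P(e\in\gamma)$. Summing over $e$ proves the formula for the mean.

Now expand $\sum_{e,e'}\mathbb E[(\partial_e\mathcal F^A)^2(\partial_{e'}\mathcal F^A)^2]$ by Wick's formula. A term consists of the marked edges $e,e'$, four paths, and on each edge a perfect matching of the paths using it. Paths 1 and 2 must be matched at $e$, and paths 3 and 4 at $e'$.

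Each neuron is then visited by zero, two or four paths. If it is visited by two, they are matched both on entering and on leaving it. Partners can therefore change only on the set $\mathcal C$ of neurons visited by all four paths. Each of the $|\mathcal C|+1$ segments carries one of the three pairings of $\{1,2,3,4\}$.

Let $\gamma$ be path 1, and let $\gamma'$ follow in each segment the pair that does not contain 1. The terms correspond bijectively to the following data:

- a pair $(\gamma,\gamma')$, whose collision set is $\mathcal C$;
- edges $e\in\gamma$ and $e'\in\gamma'$;
- a pairing on each segment, equal to $\{12|34\}$ on the segments containing $e$ and $e'$.

There are $3^{|\mathcal C|}$ choices of pairings if $e$ and $e'$ lie in the same segment, and $3^{|\mathcal C|-1}$ otherwise. The multipliers contribute $\mathbb P(\gamma)\mathbb P(\gamma')$. A gate contributes $\mathbb E[2A_u]=1$ if two paths visit it, and $\mathbb E[4A_u]=2$ if four do. Summing over $e$ and $e'$ gives the formula. ∎

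**Proof of Corollary 1.** (a) Use (1) and $1\ge\sum_is_i^2\ge(|\mathcal C|+1)^{-1}\ge6^{-|\mathcal C|}$.

(b) It suffices to take $m=1$ and $L\ge2$. Put $\tau=\sum_l1/n_l$. We have $1+5s\ge6^s$ on $[0,1]$, and $e^y-1\ge y^2$ for $y\ge0$. Part (a) therefore gives $\mathcal V\ge(6^\tau-1)/3\ge\tau^2$. By the AM–GM inequality, $\sum_{l<L}(n_ln_{l+1})^{-1/2}\le\tau$. Convexity of $y\mapsto y^{-2}$ then gives $\beta\ge\sum_{l<L}n_ln_{l+1}\ge(L-1)^3/\tau^2$.

(c) Since $6^j/3\ge1+j$ for $j\ge1$, Theorem 1 gives

$$\mathrm{Var}\,\mathcal K\ge\mathbb E\big[|\gamma||\gamma'||\mathcal C|\big]=\sum_{u\text{ hidden}}\big(\mathbb E\,|\gamma|\mathbf 1_{u\in\gamma}\big)^2\ge\frac{\big(\mathbb E\,|\gamma|(|\gamma|-1)\big)^2}{\beta}\ge\frac{(\bar L+1)^2\bar L^2}{\beta}.$$

Here we used Cauchy–Schwarz, the fact that there are at most $\beta$ hidden neurons, and Jensen's inequality. ∎

## B Proofs of Theorem 2 and Corollary 2

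### B.1 Lower bounds

**Reduction to intervals.** Take $L$ large, and partition $\{1,\dots,L\}$ into blocks $U$ of between $\sqrt L$ and $3\sqrt L$ consecutive layers. Put $c_U=W(U)$. Then $c_U=c(l/L)+O(L^{-1/2})$ for $l\in U$, and in particular $c_U\in[\frac12,1]$.

A *piece* is a maximal run of consecutive layers in some $\mathcal C\cap U$. We claim that

$$6^{|\mathcal C|}W(\mathcal C)-1\ge\sum_U\ \sum_{\text{pieces }R\subset U}\big(c_U6^{|R|}-1\big).$$

If there is no piece, both sides vanish. If there is one, then $\mathcal C\subset U$ and so $W(\mathcal C)\ge W(U)$. If there are at least two, use $W\ge\frac13$ and the inequality $\frac13\prod_i t_i\ge\sum_i t_i$, which holds for two or more numbers $t_i\ge6$.

Define the positive coefficients

$$b_1=6c-1,\qquad b_2=24c+1,\qquad b_j=25c\,6^{j-2}\quad(j\ge3).$$

Taking second differences shows that $c6^t-1=\sum_{j\le t}(t-j+1)b_j$ for $t\ge1$. A run of length $t$ contains $t-j+1$ intervals of length $j$. Hence (1) gives

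$$\mathcal V\ge\sum_U\ \sum_{\text{intervals }I\subset U}b_{|I|}(c_U)\,\mathbb P(I\subset\mathcal C).\tag{3}$$

We also note that

$$\sum_{j\ge1}b_jk^{2-j}=(6c-1)k+24c+1+\frac{150c}{k-6}=G(k,c)\tag{4}$$

for $k>6$, while the series diverges for $k\le6$.

**Proof of (a).** Fix a block $U$ and write $c=c_U$. Let $k=6+\sqrt{150c/(6c-1)}\in[11,13]$ be the minimizer of (4), and put $\alpha_j=b_jk^{2-j}$. These numbers decay geometrically, uniformly in $c$. By (4) and stationarity in $k$,

$$\sum_{j\ge1}\alpha_j=G_*(c),\qquad \alpha_1=\sum_{j\ge3}(j-2)\alpha_j.\tag{5}$$

Let $\gamma_l$ be the neuron of $\gamma$ in layer $l$, let $\gamma_I=(\gamma_l)_{l\in I}$, and let $H$ denote Shannon entropy. Jensen's inequality gives

$$\mathbb P(I\subset\mathcal C)=\sum_{\omega}\mathbb P(\gamma_I=\omega)^2\ge e^{-H(\gamma_I)}.$$

Let $\beta_l$ be the number of edges between $V_l$ and $V_{l+1}$, so that $H(\gamma_l,\gamma_{l+1})\le\log\beta_l$. For $I=[i,i']$ with $i<i'$, the Markov property gives

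$$H(\gamma_I)=\sum_{l=i}^{i'-1}H(\gamma_l,\gamma_{l+1})-\sum_{l=i+1}^{i'-1}H(\gamma_l).$$

Let $\beta_U$ be the number of edges inside the block, and set

$$\bar\beta=\frac{\beta_U}{|U|-1},\qquad x_l=\log\frac{\beta_l}{\bar\beta},\qquad y_l=H(\gamma_l)-\log\frac{\bar\beta}k .$$

Combining these facts with $e^t\ge1+t$, we obtain for $|I|\ge2$

$$\bar\beta\,b_{|I|}\,\mathbb P(I\subset\mathcal C)\ge\alpha_{|I|}\Big(1-\sum_{l=i}^{i'-1}x_l+\sum_{l=i+1}^{i'-1}y_l\Big).$$

For $I=\{l\}$ the left side is at least $\alpha_1e^{-y_l}$. Therefore $\bar\beta$ times the contribution of $U$ to (3) is at least

$$\sum_{I\subset U,\ |I|\ge2}\alpha_{|I|}-\sum_lX_lx_l+\sum_l\big(Y_ly_l+\alpha_1e^{-y_l}\big).\tag{6}$$

Here $X_l$ is the sum of $\alpha_{|I|}$ over intervals $I\subset U$ containing both $l$ and $l+1$. Likewise $Y_l$ is the sum over those containing $l$ as an interior point. We bound the three terms of (6) in turn, using geometric decay for the boundary errors.

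- The first term equals $|U|\sum_{j\ge2}\alpha_j-O(1)$.
- We have $0\le X_l\le X:=\sum_j(j-1)\alpha_j$ and $\sum_le^{x_l}=|U|-1$. Hence $\sum_lX_lx_l\le\sum_l(Xe^{x_l}-X_l)=\sum_l(X-X_l)=O(1)$.
- By (5), $0\le Y_l\le\alpha_1$. Since $y+e^{-y}\ge1$, the last term is at least $\sum_lY_l=|U|\alpha_1-O(1)$.

Thus (6) is at least $|U|G_*(c_U)-O(1)$, and

$$\mathcal V\ge\sum_U\frac{(|U|-1)\big(|U|G_*(c_U)-O(1)\big)}{\beta_U}.$$

Since $\beta\ge\sum_U\beta_U$, Cauchy–Schwarz gives

$$\sqrt{\mathcal V\beta}\ge\sum_U\Big(|U|\sqrt{G_*(c_U)}-O(1)\Big)=L\sqrt{\Lambda_*}-O(\sqrt L).$$

The last step is a Riemann sum for a Lipschitz function. ∎

**Proof of (c).** Fix $J$. Call $l$ *good* if the layers $l-J+1,\dots,l$ lie in one block $U$ and all have fan-in $k$. All but $o(L)$ layers are good.

If $I$ has a good top layer $l$ and length $j\le J$, then $\gamma_I$ takes at most $|V_l|k^{j-1}$ values. Hence $\mathbb P(I\subset\mathcal C)\ge k^{1-j}/|V_l|$. By (3),

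$$\mathcal V\ge\sum_{l\text{ good}}\frac1{k|V_l|}\sum_{j\le J}b_j(c_U)k^{2-j},\qquad\text{while}\qquad\beta\ge\sum_{l\text{ good}}k|V_l|.$$

Apply Cauchy–Schwarz and let $L\to\infty$. Then let $J\to\infty$, using (4) and monotone convergence. ∎

**Proof of (d).** By (4), $G$ is strictly convex in $k$. Moreover,

$$G(11,c)=120c-10,\qquad G(12,c)=121c-11,\qquad G(13,c)=\tfrac{864}7c-12.$$

So 12 is the unique integer minimizer for $c\in[\frac23,1)$, which is the range of $c(s)$ on $(0,1)$. On this range,

$$G(12,c)-G_*(c)=c\big(\sqrt{36-6/c}-5\big)^2<0.228c,\qquad G(12,c)\ge104.5c.$$

Hence $G(12,c)<1.0022\,G_*(c)$. ∎

### B.2 Construction

**Proof of (b).** Fix a step function $\varphi$ on $[0,1]$ with positive integer values. For an integer $M$, take widths $n_l=kM\varphi(l/L)$. Between layers $l$ and $l+1$, use $g_l=n_l/k$ groups if $n_l=n_{l+1}$, and $g_l=M$ groups otherwise. Split $V_l$ into these groups in a fixed way, and split $V_{l+1}$ uniformly at random, independently for each $l$. The output reads all of $V_L$, and every $p(v,\cdot)$ is uniform.

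Average over the splittings. Read from the output downwards, the collision indicators then form a Markov chain. A collision occurs in layer $L$ with probability $1/n_L$. For $l<L$ it occurs with probability

$$\frac{g_l}{n_l}\le\frac1k\quad\text{if }l+1\in\mathcal C,\qquad\qquad\frac{n_{l+1}-g_l}{n_l(n_{l+1}-1)}\le\frac1{n_l}\quad\text{if }l+1\notin\mathcal C.$$

For an interval $R$, let $\omega(R)$ be the product of the probabilities of starting to collide at its top, continuing through it, and stopping just below it. The last factor is omitted if $1\in R$. The probability that the maximal runs of $\mathcal C$ are exactly $R_1,\dots,R_j$ is at most $\prod_i\omega(R_i)$. With $Z=\sum_R\omega(R)6^{|R|}$, the averages over splittings therefore satisfy

$$\mathbb E\,6^{|\mathcal C|}\le e^Z,\qquad \mathbb E\,\mathcal V\le\sum_R\omega(R)\big(6^{|R|}W(R)-1\big)+(e^Z-1-Z).\tag{7}$$

We always have $\omega(R)\le k^{-|R|}/M$. Since $k\ge7$, it follows that $Z=O(L/M)$. It also follows that the intervals which meet or are adjacent to a change of width, or to either end, contribute $O(1/M)$ to both sums.

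Any other interval, with top $l$ and length $j$, satisfies

$$\omega(R)=\frac{(1-1/k)^2k^{1-j}}{n_l-1},\qquad W(R)\le W(\{l\})=c\Big(\frac l{L+1}\Big).$$

Summing geometric series gives $\sum_{j\ge1}(1-1/k)^2k^{1-j}(c6^j-1)=G(k,c)/k$. So, as $L\to\infty$ and $M/L\to\infty$,

$$\mathbb E\,\mathcal V\le(1+o(1))\frac L{k^2M}\int_0^1\frac{G(k,c(s))}{\varphi(s)}\,ds,\qquad \beta=(1+o(1))\,k^2ML\int_0^1\varphi(s)\,ds .$$

Some choice of splittings does at least as well as the average. Choosing $M$ of order $L/\varepsilon$ so that the first bound is just below $\varepsilon$, we obtain

$$\beta\le(1+o(1))\,\frac{L^2}\varepsilon\int_0^1\varphi\ \int_0^1\frac{G(k,c(s))}{\varphi}.$$

The product of integrals is unchanged by rescaling $\varphi$. It tends to $\Lambda_k$ as a multiple of $\varphi$ approaches $\sqrt{G(k,c(s))}$ uniformly. Letting $\varphi$ do so sufficiently slowly proves (b). ∎

**Proof of Corollary 2.** In the construction take $k=12$, $\varphi=1$ and $M=\lceil121L/144\rceil$. Then $\beta=(121+o(1))L^2$ and $Z=(1+o(1))\,121L/(144M)\to1$. By (7), some choice of splittings has $\mathbb E\,6^{|\mathcal C|}\le2.72$ for large $L$. Cauchy–Schwarz and Theorem 1 give

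$$\mathbb E\,\mathcal K(x,x')^2\le\mathbb E\,\mathcal K(x,x)^2\le2.72(L+1)^2.$$

Take $m=\lceil2.72/\varepsilon\rceil$ members, and note that $121\cdot2.72<330$. ∎

## C Proof of Theorem 3

In Secs. C.1–C.3 we study one member. For a fixed input, let $D_u=\sqrt2\,\mathbf 1\{z_u>0\}$. Let $a_v$ be the vector in parameter space that is supported on the weights entering $v$ and has entries $\sqrt{p(v,u)}\,h_u$ there. For $v\in V_1$ its entries are those of $x$. Put $q_v=\|a_v\|^2$. The gradients $g_v=\nabla_\theta z_v$ satisfy

$$g_v=a_v+\sum_u\sqrt{p(v,u)}\,\theta_{vu}D_ug_u,\tag{8}$$

where, here and below, sums run over hidden neurons.

Let $T_{vu}=\partial z_v/\partial h_u$. This is the sum, over paths from $u$ to $v$, of the product of the factors $\sqrt p\,\theta$ on the edges and $D$ at the interior neurons. Put $J_{vu}=T_{vu}D_u$ for $u\ne v$, and $J_{vv}=1$. Unrolling the recursion shows that, for scalars or vectors,

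$$Y_v=s_v+\sum_u\sqrt{p(v,u)}\,\theta_{vu}(D_uY_u+e_u)\ \text{ for all }v\quad\Longrightarrow\quad Y_v=\sum_wJ_{vw}s_w+\sum_uT_{vu}e_u .\tag{9}$$

Sums against $J_{vw}$ always include the term $w=v$.

### C.1 Stability of one member

The first lemma is deterministic.

**Lemma 1.** *Let $\eta,\chi\in(0,\frac1{10}]$. Suppose that for every $v$, including $o$,*

$$q_v\le2,\qquad\sum_wJ_{vw}^2\le B^2,\qquad\sum_{u:\,|z_u|\le\eta}|T_{vu}|\le\chi .$$

*Let tildes denote values at $\theta+\Delta$, where $\|\Delta\|\le\eta/(4B)$. Then for every $v$,*

$$|\tilde z_v-z_v|\le\eta,\qquad\|\tilde g_v-g_v\|\le5B(\eta+\chi),\qquad\|\tilde g_v\|\le3B.$$

*Proof.* The vectors $a_w$ have disjoint supports, so (8) and (9) give $\|g_v\|\le\sqrt2B$. The third claim therefore follows from the second.

We argue by induction over layers. Assume the claims below the layer of $v$. There a gate can change only if $|z_u|\le\eta$, and in that case $|\tilde z_u|\le\eta$. Also $\|\tilde a_w-a_w\|\le\sqrt2\eta$ up to and including the layer of $v$. Write $\Delta_w$ for the part of $\Delta$ entering $w$.

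Apply (9) to $Y=\tilde z-z$, with $s_w=\langle\Delta_w,\tilde a_w\rangle$ and $e_u=(\tilde D_u-D_u)\tilde z_u$. Since $|s_w|\le2\|\Delta_w\|$, Cauchy–Schwarz gives

$$|\tilde z_v-z_v|\le2B\|\Delta\|+\sqrt2\eta\chi\le\eta.$$

Next apply (9) to $Y=\tilde g-g$, with

$$s_w=(\tilde a_w-a_w)+\sum_u\sqrt{p(w,u)}\,\Delta_{wu}\tilde D_u\tilde g_u,\qquad e_u=(\tilde D_u-D_u)\tilde g_u .$$

The first parts of the $s_w$ have disjoint supports, and the second part has norm at most $3\sqrt2B\|\Delta_w\|$. Hence

$$\|\tilde g_v-g_v\|\le\sqrt2\eta B+3\sqrt2B^2\|\Delta\|+3\sqrt2B\chi\le5B(\eta+\chi).\qquad∎$$

### C.2 Estimates at initialization

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-A})$ for every $A$. We write $X\prec Y$ if $|X|\le(\log L)^{C}Y$ w.o.p., for some $C$ depending only on $r$. All our bounds are uniform over neurons, so polynomially many of them can be imposed at once.

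For $u$ below $v$, let $\nu(v,u)$ be the probability that the path started at $v$ visits $u$. After $t$ steps from a hidden neuron, the path is uniform on $k^{\min(t,r)}$ neurons. From $o$ it is uniform on each layer. Thus

$$\sum_u\nu(v,u)^2\le\sum_{t=1}^Lk^{-\min(t,r)}\le\zeta^2:=\frac2k+\frac Ln,$$

and $\zeta$ decays as a power of $L$.

For two paths started at $v$, the Markov property gives

$$\mathbb E\,6^{|\mathcal C|}=\sum_S5^{|S|}\,\mathbb P(S\subset\mathcal C)\le\sum_{j\ge0}(5\zeta^2)^j=1+O(\zeta^2).$$

Applying Theorem 1 and Corollary 1(a) to the wiring with output $v\in V_l$, we get

$$\mathbb E\|g_v\|^2=l,\qquad\mathrm{Var}\|g_v\|^2=O(l^2\zeta^2).\tag{10}$$

**An averaging principle.** Let $\mathbb E_w$ denote conditional expectation given the layers below $w$. Suppose that $X_w$ is a function of those layers and of the weights entering $w$. Put $\bar X_v=\sum_up(v,u)X_u$; on $V_1$ the value of $\bar X$ will be specified. Telescoping from a starting layer $j$ gives

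$$\bar X_v=\sum_{w\in V_j}\nu(v,w)\bar X_w+\sum_w\nu(v,w)(\mathbb E_wX_w-\bar X_w)+\sum_w\nu(v,w)(X_w-\mathbb E_wX_w).\tag{11}$$

The last two sums run from layer $j$ to the layer below $v$.

Fix $b>0$. Call $w$ *tame* if the conditional subexponential norm of $X_w$ is at most $b$. Tameness is determined by the layers below $w$. The last sum in (11), restricted to tame neurons, is therefore a sum of martingale differences. For tame $w$, and $|s|b$ below an absolute constant, we have [19, Sec. 2.7]

$$\mathbb E_we^{s(X_w-\mathbb E_wX_w)}\le e^{O(s^2b^2)}.$$

It follows that the restricted sum has subexponential norm $O(\zeta b)$. In particular it is $o(b)$ w.o.p.

We will use the following consequence. Suppose that

$$0\le X_w\le2\bar X_w\xi_w^2,\qquad\mathbb E_wX_w\le\bar X_w,\qquad\bar X\le b_0\text{ on }V_j\text{ w.o.p.},\tag{12}$$

where $\xi_w$ is conditionally standard normal. Take $b$ to be a constant multiple of $b_0$ such that $\bar X_w\le2b_0$ implies that $w$ is tame. Induction over layers in (11) then shows that w.o.p. every neuron from layer $j$ on is tame, the last sum is $o(b_0)$, and $\bar X_v\le(1+o(1))b_0$.

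**Lemma 2.** *Fix a unit input and $\eta=\eta(L)\in(0,1)$. Uniformly in $v$, we have $q_v=1+o(1)$ w.o.p., and*

$$\sum_wJ_{vw}^2\prec L,\qquad\sum_{u:\,|z_u|\le\eta}|T_{vu}|\prec k^{-1/2}+\eta L\sqrt n .$$

*Proof.* Take $X_w=h_w^2$. Then $\bar X_w=q_w$, which equals 1 on $V_1$. Condition (12) holds with $\mathbb E_wX_w=\bar X_w$, so (11) gives $q_v=1+o(1)$.

Next we show that

$$T_{vu}\prec\sqrt{\nu(v,u)}.\tag{13}$$

If $v$ is hidden and lies $t\le r$ layers above $u$, at most one path joins them. If it exists, $|T_{vu}|$ is at most $(2/k)^{t/2}$ times a product of $t$ Gaussians in absolute value. This proves (13) in that case.

For later hidden neurons, take $X_w=(D_wT_{wu})^2$ and start $r+1$ layers above $u$. Conditionally on the layers below $w$, the variable $T_{wu}$ is centered Gaussian with variance $\bar X_w$. Negating the weights entering $w$ shows that $\mathbb E_wX_w\le\bar X_w$. By the previous case, $\bar X\prec1/n$ on the starting layer. So (12) gives $\bar X_v\prec1/n$, and hence (13).

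Finally take $v=o$. If $u\in V_L$, then $T_{ou}=\theta_{ou}/\sqrt n$. Otherwise $T_{ou}$ is conditionally Gaussian with variance

$$\frac1n\sum_{w\in V_L}X_w\prec\frac1n\sum_{w\in V_L}\nu(w,u)=\frac1n.$$

This completes the proof of (13). The bound on $J$ follows because $\nu(v,\cdot)$ sums to one on each layer below $v$.

The variables $z_u/\sqrt{q_u}$ are independent standard Gaussians, if we substitute a fresh Gaussian whenever $q_u=0$. Since $q_u\ge\frac12$ w.o.p., Chernoff's bound shows that a fixed set of $s$ neurons contains $\prec1+\eta s$ neurons with $|z_u|\le\eta$. By (13),

$$\sum_{u:\,|z_u|\le\eta}|T_{vu}|\prec\sum_{t=1}^{r-1}k^{-t/2}(1+\eta k^t)+n^{-1/2}(1+\eta nL),$$

which gives the last claim. ∎

### C.3 The least eigenvalue of the mean kernel

**Lemma 3.** *For large $L$, the eigenvalues of the matrix $\big(\bar{\mathcal K}(x_i,x_j)/(L+1)\big)_{i,j=1}^N$ lie in $[\frac1{25},N]$.*

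*Proof.* The matrix is positive semidefinite with trace $N$, which gives the upper bound. For the lower bound we first study two auxiliary unit inputs $x,x'$ at angle $1/L$. Primes refer to $x'$.

*Step 1: local angles.* Let $\vartheta_v$ be the angle between $a_v$ and $a_v'$. We claim that w.o.p.

$$0.85\le L\vartheta_v\le1.1\quad\text{for all }v.\tag{14}$$

Put $d_v=\|a_v-a_v'\|^2$, so that

$$d_v=\big(\sqrt{q_v}-\sqrt{q_v'}\big)^2+2\sqrt{q_vq_v'}\,(1-\cos\vartheta_v).\tag{15}$$

Take $X_w=(h_w-h_w')^2\le2(z_w-z_w')^2$. Then $\bar X_w=d_w$, which equals $(1+o(1))L^{-2}$ on $V_1$. The arc-cosine formula [17] states that $\mathbb E_w[h_wh_w']=\frac1\pi\sqrt{q_wq_w'}\,(\sin\vartheta_w+(\pi-\vartheta_w)\cos\vartheta_w)$. Hence

$$d_w-\mathbb E_wX_w=\tfrac2\pi\sqrt{q_wq_w'}\,(\sin\vartheta_w-\vartheta_w\cos\vartheta_w)\in\Big[0,\ \tfrac2{3\pi}\sqrt{q_wq_w'}\,\vartheta_w^3\Big].$$

By (12), $d_v\le(1+o(1))L^{-2}$. Lemma 2 and (15) then give $\vartheta_v\le(1+o(1))/L$. Inserting this into the middle sum of (11) yields

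$$d_v\ge\Big(1-\frac2{3\pi}-o(1)\Big)L^{-2}.$$

Now take $X_w=h_w^2-h_w'^2$. Here $\mathbb E_wX_w=\bar X_w=q_w-q_w'$, which vanishes on $V_1$. Since $|X_w|\le2|z_w-z_w'|(|z_w|+|z_w'|)$, w.o.p. every neuron is tame with $b=O(1/L)$. So (11) gives $q_v-q_v'=o(1/L)$, and the first term of (15) is $o(L^{-2})$. As $1-\frac2{3\pi}>0.85^2$, this proves (14).

*Step 2: the gradients separate.* Fix a hidden neuron $u\in V_l$. Condition on the layers below it, on the event that $q_u,q_u'>0$ and $\vartheta_u$ satisfies (14). Let $\xi$ be the vector of weights entering $u$.

By (8), each of $\|g_u\|^2$, $\|g_u'\|^2$ and $\|g_u-g_u'\|^2$ has the form $Q=q+\xi^\top M\xi$, with $q\ge0$ and $M$ positive semidefinite. The event $E=\{z_uz_u'<0\}$ has conditional probability $\vartheta_u/\pi$. The symmetry $\xi\mapsto-\xi$ gives

$$\mathbb E_u\|D_ug_u-D_u'g_u'\|^2=\mathbb E_u\|g_u-g_u'\|^2+\frac{\vartheta_u}\pi\,\mathbb E_u\big[\|g_u\|^2+\|g_u'\|^2-\|g_u-g_u'\|^2\ \big|\ E\big].$$

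Let $\Pi$ be the projection onto the plane spanned by $a_u$ and $a_u'$. The event $E$ restricts only the direction of $\Pi\xi$. Conditioning on $E$ therefore replaces the term $\mathrm{tr}(M\Pi)$ in $\mathbb E_uQ$ by a number in $[0,2\,\mathrm{tr}(M\Pi)]$. Hence

$$\mathbb E_uQ-2\|M\|\le\mathbb E_u[Q\mid E]\le2\,\mathbb E_uQ .$$

Let $M,M'$ be the matrices of $\|g_u\|^2$ and $\|g_u'\|^2$. Using (14), we obtain

$$\mathbb E_u\|D_ug_u-D_u'g_u'\|^2\ge\Big(1-\frac1L\Big)\mathbb E_u\|g_u-g_u'\|^2+\frac{0.85}{\pi L}\Big(\mathbb E_u\|g_u\|^2+\mathbb E_u\|g_u'\|^2-2\|M\|-2\|M'\|\Big).$$

The conditional variance of $\|g_u\|^2$ is $2\|M\|_F^2$. So (10) gives $\mathbb E\|M\|=O(l\zeta)$, and likewise for $M'$. By (10) and Cauchy–Schwarz, the excluded event changes the expectations by $O(L^{-10})$.

Let $\psi_l$ be the average of $\mathbb E\|g_u-g_u'\|^2$ over $u\in V_l$. By (8),

$$\mathbb E\|g_v-g_v'\|^2\ge\sum_up(v,u)\,\mathbb E\|D_ug_u-D_u'g_u'\|^2.$$

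The transition probabilities $p$ preserve the uniform measure on layers, and $1.7/\pi>\frac12$. For large $L$ we therefore have

$$\psi_{l+1}\ge\Big(1-\frac1L\Big)\psi_l+\frac l{2L},\qquad\text{and so}\qquad\psi_{L+1}\ge\frac{L+1}{4e}>\frac{L+1}{11}.$$

*Step 3: from one angle to the data.* Consider the gradient of $\mathcal F$ in the weights above the first layer, and the vector $\Psi=(J_{ow})_{w\in V_1}$. Both are square integrable functions of $(z_w)_{w\in V_1}$ and of the later weights. The gradient in the first layer is $\Psi\otimes x$. Expanding in Hermite polynomials of $(z_w)_{w\in V_1}$ shows that, for all unit inputs $x,\hat x$,

$$\bar{\mathcal K}(x,\hat x)=(L+1)\sum_{j\ge0}\lambda_j\langle x,\hat x\rangle^j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=1.$$

Step 2 says that $\sum_j\lambda_j(1-\cos^j(1/L))\ge\frac1{22}$. Since $1-\cos^j(1/L)\le j/(2L^2)$, we get

$$\sum_{j>L}\lambda_j\ge\frac1{22}-\frac1{2L}.$$

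Every Hadamard power of the Gram matrix of $x_1,\dots,x_N$ is positive semidefinite. Because the inputs are non-parallel, the powers with $j>L$ equal $I+o(1)$ uniformly in $j$. The lemma follows. ∎

### C.4 Gradient descent

Set

$$B=L^{1/2+\kappa},\qquad\eta=m^{-1/2}L^{4\kappa},\qquad\chi=L^{-5\kappa}.$$

Then $\eta L\sqrt n\le L^{-6\kappa}$ and $k^{-1/2}\le L^{-10\kappa}$. By Lemma 2, w.o.p. the hypotheses of Lemma 1 hold for all $m$ members and all inputs $x_0,\dots,x_N$.

Let $\mathcal B$ be the convex set on which every member is within distance

$$R=\frac\eta{4B}=\tfrac14m^{-1/2}L^{-1/2+3\kappa}$$

of its initialization. On $\mathcal B$, Lemma 1 gives

$$\|\nabla\mathcal F^e(x_i;\Theta)\|\le3B,\qquad\|\nabla\mathcal F^e(x_i;\Theta)-\nabla\mathcal F^e(x_i;\Theta_0)\|\le10L^{1/2-4\kappa}.\tag{16}$$

The network is locally Lipschitz in $\Theta$. Off the zero sets of the nonzero polynomials $z_u^A$ of Appendix A, its gates are locally constant, so backpropagation gives its true gradient almost everywhere. Thus $\mathcal F^e(x_i;\Theta)-\langle\nabla\mathcal F^e(x_i;\Theta_0),\Theta\rangle$ is $10L^{1/2-4\kappa}$-Lipschitz on $\mathcal B$.

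By (10), each entry of the initial ensemble kernel has variance $O(L^2/m)=o(1)$. Also $\mathbb E\,\mathcal F^e(x_i;\Theta_0)^2=1$. Chebyshev's inequality and (16) show that, with probability tending to one,

$$\|\rho_0\|\le L^\kappa,\qquad\mathcal K^e(x_i,x_j;\Theta)=\bar{\mathcal K}(x_i,x_j)+O(L^{1-3\kappa})\quad\text{for all }\Theta\in\mathcal B.\tag{17}$$

We work on these events, which do not depend on $\mu$.

Suppose that $\Theta_s\in\mathcal B$ and $\|\rho_s\|\le(1-\mu/50)^s\|\rho_0\|$ for all $s\le t$. By time $t+1$, each member has moved at most

$$\frac{3B\sqrt N}{(L+1)\sqrt m}\ \mu\sum_{s\le t}\|\rho_s\|=O\big(m^{-1/2}L^{-1/2+2\kappa}\big),$$

which is less than $R$ for large $L$. So $\Theta_{t+1}\in\mathcal B$.

The step has length $O(\mu B\|\rho_t\|/L)$. The Lipschitz bound, (16) and (17) therefore give, for $0\le i\le N$,

$$\mathcal F^e(x_i;\Theta_{t+1})=\mathcal F^e(x_i;\Theta_t)-\frac\mu{L+1}\sum_{j=1}^N\bar{\mathcal K}(x_i,x_j)\rho_{t,j}+O\big(\mu L^{-3\kappa}\|\rho_t\|\big).\tag{18}$$

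By Lemma 3 and $\mu\le1/N$,

$$\|\rho_{t+1}\|\le\big(1-\mu/25+O(\mu L^{-3\kappa})\big)\|\rho_t\|\le(1-\mu/50)\|\rho_t\|.$$

This closes the induction and proves the first claim. The claim about the kernel follows from (17).

Finally, let $e_t=(\mathcal F^e(x_j;\Theta_t)-f_t(x_j))_{j=1}^N$, so that $e_0=0$. Subtracting (2) from (18) gives

$$\|e_{t+1}\|\le(1-\mu/25)\|e_t\|+O\big(\mu L^{-3\kappa}\|\rho_t\|\big).$$

Since $\mu\sum_t\|\rho_t\|\le50L^\kappa$, it follows that $\mu\sum_t\|e_t\|=O(L^{-2\kappa})$. We also have $|\bar{\mathcal K}|\le L+1$. Summing the difference of (18) and (2) over time gives, for every $0\le i\le N$ and every $t$,

$$|\mathcal F^e(x_i;\Theta_t)-f_t(x_i)|\le\sqrt N\,\mu\sum_s\|e_s\|+O(L^{-2\kappa})=O(L^{-2\kappa}).$$

This is at most $L^{-\kappa}$ for large $L$. ∎
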